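# The fractional cost of individual components in integrative multi-source factor models

Claude

*Autonomous unpublished manuscript*

## Abstract

A joint–individual decomposition is often judged by whether its residuals look like noise. We ask how many joint components are needed to pass this check in all data blocks at once. In the proportional Gaussian model, a spike with signal-to-noise ratio $\lambda$ in a block with aspect ratio $y$ uses up only the fraction
$$c=\frac{(\lambda^2-\sqrt y)^2}{\lambda^2(1+\lambda^2)}$$
of a joint dimension. If $K$ rank-one blocks have orthogonal scores, so that nothing is shared, the smallest joint rank that removes all $K$ outliers is $\lceil c_1+\dots+c_K\rceil$. For arbitrary ranks, it is the smallest $d$ for which $d\times d$ symmetric matrices with these fractions as eigenvalues can sum to at most the identity. This condition is decided by Horn's inequalities. For two blocks with arbitrary joint and individual structure, we find the largest joint rank compatible with the noise level.

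## 1 Introduction

Multi-source data consist of several blocks of variables recorded on the same subjects. Integrative factor models write each block as a joint component, whose score subspace is common to all blocks, plus an individual component and noise (Lock et al., 2013).

Angle-based methods estimate the joint rank by comparing blockwise score subspaces against thresholds from perturbation bounds (Feng et al., 2018; Prothero et al., 2024; Sergazinov et al., 2025). Kim and Jung (2026) find that these methods overestimate it, and replace the bounds by the limiting distribution of an alignment statistic. They count signal components as outlying singular values and reconstruct the joint components by projecting every block onto one common subspace. In their mortality analysis, they take unstructured residuals as a sign that the fit is adequate.

These steps suggest a question that, to our knowledge, has not been asked. *How small can a common subspace be, if projecting it out must leave no outlier in any block?* When the blocks have nothing in common, one might expect to need one dimension per outlier. In fact each outlier costs an explicit fraction of a dimension, and the fractions combine as eigenvalues do under matrix addition. A fitted joint component can therefore absorb several unrelated individual components and leave no outlier behind.

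The closest random matrix results locate the outliers of a weighted stack of blocks (Hong et al., 2023; Baharav et al., 2025) or determine when correlated spikes can be detected (Du et al., 2026; Yang et al., 2026). We use a stack calculation of this kind for two blocks. Fries et al. (2026) choose one subspace for several covariance matrices, but under worst-case explained variance. For rank-one blocks, our problem asks for a $d$-dimensional subspace that meets $K$ random cones. The extreme cases $d=1$ and $d=K-1$ are of the type covered by the kinematic formulas of Amelunxen et al. (2014) and McCoy and Tropp (2013). To reach every $d$ and all ranks, we combine strong asymptotic freeness (Schultz, 2005) with a Fock space inequality in the spirit of Lehner (1999).

Section 2 sets out the model. Section 3 states the results, first for two blocks and then for many. Section 4 constructs the common subspace, and Section 5 evaluates the formulas. Proofs are in the Supplementary Material.

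## 2 Integrative multi-source factor model

For $k\in[K]=\{1,\dots,K\}$ we observe the $p_k\times n$ matrix
$$
X_k=A_k+E_k,\qquad A_k=\sum_{l=1}^{r_k}\lambda_{kl}u_{kl}v_{kl}^\top ,
$$
where the sum is a singular value decomposition and $V_k=[v_{k1},\dots,v_{kr_k}]$. The blocks are scaled so that all entries of $E_1,\dots,E_K$ are independent $N(0,1/n)$. The joint subspace is $\mathcal J=\bigcap_k\operatorname{row}(A_k)$, of dimension $r_J$. The individual components are $I_k=A_k(I-P_{\mathcal J})$, where $P_{\mathcal W}$ denotes the projection onto $\mathcal W$.

**Assumption 1.** As $n\to\infty$, $p_k/n\to y_k\in(0,\infty)$. The numbers $K$, $r_k\ge1$ and $\lambda_{k1}\ge\dots\ge\lambda_{kr_k}>y_k^{1/4}$ are fixed.

Let $S_k=X_k^\top X_k$ have eigenvalues $\hat\zeta_{k1}\ge\hat\zeta_{k2}\ge\cdots$ and eigenvectors $\hat v_{ki}$. Its spectral distribution converges to the Marchenko–Pastur law $\mu_k$, whose upper edge is $e_k=(1+\sqrt{y_k})^2$. We use the following standard facts (Benaych-Georges and Nadakuditi, 2012). For $l\le r_k$,
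$$
\hat\zeta_{kl}\to\zeta_{kl}:=(1+\lambda_{kl}^2)\Big(1+\frac{y_k}{\lambda_{kl}^2}\Big),\qquad
\hat\zeta_{k,r_k+1}\to e_k,\qquad
\int\frac{d\mu_k(x)}{\zeta_{kl}-x}=\frac1{1+\lambda_{kl}^2}.
$$

For $\lambda>y_k^{1/4}$, define the *cost* of a spike by
$$
c_k(\lambda)=\frac{(\lambda^2-\sqrt{y_k})^2}{\lambda^2(1+\lambda^2)}
=1-\frac{e_k}{1+\lambda^2}+\frac{y_k}{\lambda^2},\qquad c_{kl}=c_k(\lambda_{kl}). \tag{1}
$$
The facts above give
$$
1-c_{kl}=\int\frac{e_k-x}{\zeta_{kl}-x}\,d\mu_k(x). \tag{2}
$$
In particular, $c_k$ increases strictly from $0$ to $1$.

For a tolerance $\eta>0$, define the *deflation rank*
$$
d_n(\eta)=\min\big\{\dim\mathcal W:\ \|X_k(I-P_{\mathcal W})\|^2\le e_k+\eta\ \text{ for all }k\big\},
$$
where $\|\cdot\|$ is the operator norm. It is the smallest rank of a purely joint fit that leaves no outlier.

We write $\sigma_i$ for the $i$th singular value and $n_+,n_-$ for the numbers of positive and negative eigenvalues. "With high probability" (w.h.p.) means with probability tending to one.

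## 3 Theoretical results on common deflation

### 3.1 The two-block case

Let $K=2$, and let $\Gamma$ be the Gram matrix of the $r_1+r_2$ vectors $\lambda_{kl}v_{kl}$, assumed not to depend on $n$. For $u\in(0,1)$, define $\nu_1,\nu_2$ by $c_1(\nu_1)=u$ and $c_2(\nu_2)=1-u$. Set
$$
D(u)=\operatorname{diag}(\nu_1^2I_{r_1},\nu_2^2I_{r_2}),\qquad d_0=\max_{0<u<1}n_+\{\Gamma-D(u)\}.
$$
The *apparent joint rank* $j_n(\eta)$ is the largest value of $\dim\{\operatorname{row}(\tilde A_1)\cap\operatorname{row}(\tilde A_2)\}$ over all pairs with $\operatorname{rank}\tilde A_k\le r_k$ and $\|X_k-\tilde A_k\|^2\le e_k+\eta$.

**Theorem 1 (Two blocks with arbitrary geometry).** *Under Assumption 1, for every sufficiently small $\eta>0$, w.h.p.*
$$d_n(\eta)=d_0,\qquad j_n(\eta)=r_1+r_2-d_0 .$$

The true joint rank is $r_1+r_2-\operatorname{rank}\Gamma$, so the excess $j_n(\eta)-r_J$ equals $\operatorname{rank}\Gamma-d_0$. With equal signal strengths, the excess is determined by a critical angle.

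**Corollary 2.** *Suppose also that $y_1=y_2=y$, $r_1=r_2=r$, and all $\lambda_{kl}$ equal $\lambda$. Let $\phi_1,\dots,\phi_r$ be the principal angles between the two row spaces. Then, for small $\eta$, w.h.p.*
$$
j_n(\eta)=\#\{i:\lambda^2(1-\cos\phi_i)\le s_*\},\qquad
s_*=\tfrac12\Big(1+4\sqrt y+\sqrt{1+8\sqrt y+8y}\Big).
$$

Consider a procedure that is guaranteed never to underestimate the joint rank, given only the signal ranks and the bounds $\|E_k\|^2\le e_k+\eta$. It must report at least $j_n(\eta)$. Thus no sharpening of a perturbation inequality based on this information can resolve angles below the critical one. By contrast, the test of Kim and Jung (2026, Theorem 3) uses the noise distribution and is consistent once $\sqrt n(1-\cos\phi)\to\infty$.

### 3.2 Extensions to multi-block cases

Now let $K$ be arbitrary and suppose that the blocks share nothing. We allow the fit to use $s_k$ individual components in block $k$, where $0\le s_k\le r_k$. Given a joint subspace $\mathcal W$, the smallest residual norm of such a fit is $\sigma_{s_k+1}\{X_k(I-P_{\mathcal W})\}$.

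Define
$$
\kappa_d=\min\|H_1+\dots+H_K\|,
$$
where $H_k$ ranges over real symmetric $d\times d$ matrices with eigenvalues $c_{k,s_k+1},\dots,c_{kr_k},0,\dots,0$. Set $\kappa_d=\infty$ if $r_k-s_k>d$ for some $k$.

**Theorem 3 (Blocks with no shared structure).** *Suppose that Assumption 1 holds and $V_k^\top V_j\to0$ for $k\ne j$.*

*(a) If $\kappa_d<1$, then w.h.p. there is a $d$-dimensional subspace $\mathcal W$ such that*
$$\sigma_{s_k+1}\{X_k(I-P_{\mathcal W})\}\le\sigma_{r_k+1}(X_k)\quad\text{for all }k.$$

*(b) If $\kappa_d>1$, there is $\eta>0$ such that w.h.p. every $d$-dimensional $\mathcal W$ satisfies*
$$\sigma^2_{s_k+1}\{X_k(I-P_{\mathcal W})\}>e_k+\eta\quad\text{for some }k.$$

*(c) Take all $s_k=0$. For every sufficiently small $\eta>0$, w.h.p. $d_n(\eta)=\min\{d:\kappa_d\le1\}$.*

Part (a) involves no tolerance. In every block, the spurious joint fit is at least as good in operator norm as that block's own truncated SVD of the correct rank.

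Whether $\kappa_d\le1$ is a case of Horn's problem and is decided by finitely many linear inequalities in the costs (Klyachko, 1998; Knutson and Tao, 1999; Fulton, 2000). The trace inequality, that the total cost be at most $d$, is necessary but not sufficient. For example, two blocks with costs $(0.9,0.1)$ and $(0.6,0.2)$ have total cost $1.8$, yet $\kappa_2\ge0.9+0.2$ by Weyl's inequality. For rank-one blocks, the trace is the only obstruction.

**Corollary 4.** *Under Assumption 1, the following hold w.h.p. for every sufficiently small $\eta>0$.*

*(a) If all $r_k=1$ and the score vectors are mutually orthogonal, then*
$$d_n(\eta)=\lceil c_{11}+\dots+c_{K1}\rceil .$$

*(b) Suppose that the individual components $I_k$ have fixed singular values and mutually orthogonal row spaces. Let $h=\min\{d:\kappa_d\le1\}$ be computed from those singular values with all $s_k=0$, and let $h=0$ if all $I_k$ vanish. Then $h\le d_n(\eta)\le h+r_J$.*

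However strong the spikes are, sufficiently many unrelated blocks can thus be fitted with fewer joint components than there are blocks.

## 4 Method

We describe the subspace used in Theorem 3(a). A direction can remove an outlier without being close to its singular vector, provided that it avoids the singular vectors just below the noise edge. The construction arranges this in all blocks simultaneously.

Write optimal matrices as $H_k=\sum_lc_{kl}a_{kl}a_{kl}^\top$, with $a_{kl}\in\mathbb R^d$ orthonormal for each $k$. Here and below, sums over $l$ run over $s_k<l\le r_k$. Put $P_k=\sum_la_{kl}a_{kl}^\top$. For a small $\epsilon>0$, define
$$
\psi_{kl}(x)=\frac{e_k-x}{\zeta_{kl}-x}\,\mathbf 1\{x<e_k-\epsilon\},\qquad
\bar\psi_{kl}=\int\psi_{kl}\,d\mu_k,
$$
$$
f_{kl}=\frac{\psi_{kl}}{\bar\psi_{kl}},\qquad
\theta_{kl}^2=\frac{1}{\bar\psi_{kl}}\int\psi_{kl}(1-\psi_{kl})\,d\mu_k>0 .
$$

**Algorithm 1 (Common deflation).** Fix a number of iterations $t$.

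1. Set $M_k^0=\sum_l\theta_{kl}\hat v_{kl}a_{kl}^\top$.
2. For $i=0,\dots,t$, set
$$M_k^{i+1}=\sum_l\{f_{kl}(S_k)-I\}\Big(\sum_{j\ne k}M_j^i\Big)a_{kl}a_{kl}^\top .$$
3. Form $W^t=\sum_k\sum_{i\le t}M_k^i$.
4. Let $F_k$ be the projection onto the $\hat v_{ki}$ with $i>r_k$ and $\hat\zeta_{ki}\ge e_k-\epsilon$. Let $Z$ be the least-norm solution of $F_kZ=F_kW^tP_k$, $k\in[K]$.
5. Return the column space of $W^t-Z$.

The centered filters and the omission of block $k$'s own message in Step 2 are devices familiar from orthogonal approximate message passing (Ma and Ping, 2017).

## 5 Numerical illustration

Table 1 evaluates the limiting formulas; it does not report a simulation.

**Table 1.** Rank-one blocks of equal strength with $y=1$, so that the noise edge is $4$. The deflation ranks are for orthogonal scores, and the critical angle is that of Corollary 2.

| $\lambda^2$ | Outlier | Cost | $d_n$, $K=2$ | $d_n$, $K=4$ | $d_n$, $K=10$ | Critical angle |
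|---|---|---|---|---|---|---|
| 2 | 4.50 | 0.167 | 1 | 1 | 2 | $90^\circ$ |
| 4 | 6.25 | 0.450 | 1 | 2 | 5 | $90^\circ$ |
| 9 | 11.11 | 0.711 | 2 | 3 | 8 | $60.5^\circ$ |
| 25 | 27.04 | 0.886 | 2 | 4 | 9 | $35.2^\circ$ |

At $\lambda=2$, two clear outliers with orthogonal scores are removed by a single joint component. The simulations of Kim and Jung (2026) use the angle $22.5^\circ$. In the setting of the table, this angle remains compatible with exact sharing up to $\lambda\approx7.7$.

## 6 Conclusions

Outlier-free residuals do not certify joint structure, and the cost (1) measures exactly how far they fall short. The answer is exact for two blocks with any geometry and for any number of blocks with orthogonal scores. For three or more blocks with genuine joint structure we have only the bounds of Corollary 4(b). We do not treat correlated individual scores in that case, non-Gaussian noise, or growing ranks.

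# Supplementary Material

## S1 Technical details and proofs

### S1.1 Two algebraic lemmas

The first lemma is a standard inertia formula (see Maddocks, 1988).

**Lemma S1.** *Let $S=X^\top X$, and let $z>0$ not be an eigenvalue of $S$. Suppose that exactly $r$ eigenvalues exceed $z$, and put $R=(zI-S)^{-1}$. For $0\le s\le r$, we have $\sigma_{s+1}^2\{X(I-P_{\mathcal W})\}\le z$ if and only if $\mathcal W$ contains a subspace of dimension $r-s$ on which $x^\top Rx\le0$.*

*Proof.* Let the $d$ columns of $W$ be an orthonormal basis of $\mathcal W$. We count the negative eigenvalues of
$$\begin{pmatrix}zI-S&W\\W^\top&0\end{pmatrix}$$
in two ways. Eliminating $zI-S$ gives $r+n_+(W^\top RW)$. Eliminating the block that pairs $\mathcal W$ with the border gives $d+n_-\{(zI-S)|_{\mathcal W^\perp}\}$. Hence exactly $r-\{d-n_+(W^\top RW)\}$ squared residual singular values exceed $z$. The term in braces is the largest dimension of a subspace of $\mathcal W$ on which $x^\top Rx\le0$. ∎

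The second lemma follows from the classical normal form of a symmetric pencil.

**Lemma S2.** *Let $Q_0,Q_1$ be real symmetric, and suppose that $Q_t=(1-t)Q_0+tQ_1$ has at least $m$ positive eigenvalues for every $t\in[0,1]$. Then both matrices are positive definite on some subspace of dimension $m$.*

*Proof.* The joint range of two real quadratic forms is a convex cone (Dines, 1941). If it misses the open positive quadrant, separation gives a $t$ with $Q_t\preceq0$. This proves the case $m=1$.

For general $m$, note that the hypothesis is an open condition. After subtracting a small multiple of $I$ and making a smaller perturbation, we may assume that $Q_0$ is invertible and $Q_0^{-1}Q_1$ has distinct eigenvalues. The space then splits into lines and planes that are mutually orthogonal for both forms, with one plane for each pair of nonreal eigenvalues.

On each such plane every $Q_t$ has signature $(1,1)$, so the case $m=1$ gives a vector positive for both forms. On a line, the set of $t\in[0,1]$ where $Q_t>0$ is empty, all of $[0,1]$, or of the form $[0,\alpha)$ or $(\beta,1]$. Let $m'$ be $m$ minus the number of planes and of everywhere-positive lines. If $m'\le0$, we are done.

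Otherwise every $t$ lies in at least $m'$ intervals of the last two kinds. Taking $t=0,1$ shows that there are at least $m'$ of each kind. Order their endpoints as $\alpha_1\ge\alpha_2\ge\cdots$ and $\beta_1\le\beta_2\le\cdots$. If $i+j=m'+1$, then $\beta_j<\alpha_i$, since otherwise $t=\alpha_i$ would lie in at most $m'-1$ intervals. The case $m=1$ therefore applies to the span of the two corresponding lines.

We obtain $m$ vectors that are positive for both forms and mutually orthogonal for both forms. ∎

### S1.2 Proof of Theorem 1 and Corollary 2

*Proof of Theorem 1.* **Outliers of a weighted stack.** Fix $w_1,w_2>0$ with $w_1+w_2=1$. Put
$$\Sigma_w=w_1S_1+w_2S_2,\qquad z=w_1e_1+w_2e_2+\eta .$$
Let $X$ and $E$ be the stacked data and noise matrices, and let $\Omega=\operatorname{diag}(w_1I_{p_1},w_2I_{p_2})$.

We have $\|E^\top\Omega E\|\le z-\eta+o_p(1)$. By Silverstein and Bai (1995), $n^{-1}\operatorname{tr}(zI-E^\top\Omega E)^{-1}$ converges to a number $g>0$ satisfying
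$$
z=\frac1g+\sum_k\frac{w_ky_k}{1-w_kg}. \tag{3}
$$
Consider
$$
L=\begin{pmatrix}zI&X^\top\\X&\Omega^{-1}\end{pmatrix},
$$
and let $L_0$ be the same matrix with $E$ in place of $X$. Then $n_-(L)$ is the number of eigenvalues of $\Sigma_w$ above $z$. W.h.p. $L_0$ is positive definite with bounded inverse.

Orthogonal invariance of the noise and the Schur complement formula show that bilinear forms of $L_0^{-1}$ in deterministic bounded vectors agree, up to $o_p(1)$, with those of
$$
\operatorname{diag}\big\{gI_n,\ (w_1^{-1}-g)^{-1}I_{p_1},\ (w_2^{-1}-g)^{-1}I_{p_2}\big\}.
$$
In particular $w_kg<1$. Put $\nu_k^2=(w_kg)^{-1}-1$ and $D_\eta=\operatorname{diag}(\nu_1^2I_{r_1},\nu_2^2I_{r_2})$.

Write the stacked signal as $UB^\top$, where $U$ is block diagonal with orthonormal columns and $B^\top B=\Gamma$. Then $L-L_0=YJY^\top$, with $Y=\operatorname{diag}(B,U)$ and $J=\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$. So $n_-(L)$ counts the eigenvalues of $JY^\top L_0^{-1}Y$ below $-1$. These eigenvalues converge to the positive and negative square roots of the eigenvalues of $D_\eta^{-1}\Gamma$. Therefore, w.h.p.,
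$$
n_+(\Gamma-D_\eta)\le\#\{\text{eigenvalues of }\Sigma_w\text{ above }z\}\le r_1+r_2-n_-(\Gamma-D_\eta). \tag{4}
$$

**The limit $\eta\downarrow0$.** The number $g$ increases strictly as $\eta$ decreases, so $D_\eta$ decreases strictly to a limit $D$. Differentiating (3) and using $dg/dz<0$ gives $\sum_ky_k/\nu_k^4<1$. Hence the limiting values satisfy $\nu_k>y_k^{1/4}$.

Multiply (3) by $g$ and let $\eta\downarrow0$. This gives
$$\sum_k\Big\{\frac{e_k}{1+\nu_k^2}-\frac{y_k}{\nu_k^2}\Big\}=1,$$
which by (1) says $c_1(\nu_1)+c_2(\nu_2)=1$. Thus $D=D(u)$ for some $u$.

Every $u\in(0,1)$ arises in this way. Indeed, take $w_k\propto1/\{1+\nu_k(u)^2\}$. For these weights, $c_1(\nu_1)+c_2(\nu_2)$ is strictly monotone in $g$ on the range where both $\nu_k>y_k^{1/4}$, so its root there is unique.

**Lower bound.** Choose $w$ corresponding to a maximizing $u$. For small $\eta$, (4) shows that $\Sigma_w$ has at least $d_0$ eigenvalues above $z$. If $\dim\mathcal W<d_0$, some unit vector $x\perp\mathcal W$ has $x^\top\Sigma_wx>z$. Then $\|X_kx\|^2>e_k+\eta$ for some $k$.

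**Upper bound.** Since $D_\eta\succ D$, the right side of (4) is at most $n_+(\Gamma-D)\le d_0$. Apply this with $\eta/2$ on a finite grid of weights, and use that eigenvalues are Lipschitz in $w$. W.h.p., every convex combination of the two matrices $(e_k+\eta)I-S_k$ has at least $n-d_0$ positive eigenvalues. Lemma S2 provides a subspace of dimension $n-d_0$ on which both are positive. Its orthogonal complement shows that $d_n(\eta)\le d_0$.

**Apparent joint rank.** For small $\eta$, w.h.p. $e_k+\eta$ lies strictly between $\hat\zeta_{k,r_k+1}$ and $\hat\zeta_{kr_k}$. Every admissible $\tilde A_k$ then has rank exactly $r_k$. The sum of the two row spaces is feasible in the definition of $d_n(\eta)$, so $j_n\le r_1+r_2-d_n$.

Conversely, by Lemma S1 an optimal $\mathcal W$ contains subspaces $\mathcal W_k$ of dimension $r_k$ for which $\tilde A_k=X_kP_{\mathcal W_k}$ is admissible. Their intersection has dimension at least $r_1+r_2-d_n$. ∎

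*Proof of Corollary 2.* Put $\bar c(s)=c_1(\sqrt s)$ for $s\ge\sqrt y$. Then $\bar c(\sqrt y)=0$ and $\bar c(s_*)=1/2$. Since $\bar c''(s)=2y/s^3-2e_1/(1+s)^3$, the function is first convex and then concave.

Let $\alpha=(s_*-\sqrt y)/s_*$ and $\beta=(s_*-\sqrt y)/(1+s_*)$, so that $\alpha\beta=1/2$. Then
$$(s_*-\sqrt y)\,\bar c'(s_*)=\tfrac12(2-\alpha-\beta)<\tfrac12 .$$
The tangent at $s_*$ is thus positive at $\sqrt y$. It follows that $s_*$ lies in the concave part and that the tangent dominates $\bar c$ everywhere. Hence $\nu_1(u)^2+\nu_2(u)^2\ge2s_*$ for all $u$, with equality at $u=1/2$.

In principal coordinates, $\Gamma-D(u)$ is a direct sum of $2\times2$ matrices. Testing against $(1,-1)$ shows that the $i$th of them can be positive definite only if $\lambda^2(1-\cos\phi_i)>s_*$. If $m$ angles satisfy this inequality, then $d_0\le r+m$. Equality holds at $u=1/2$ when $m\ge1$, and for $u$ near $0$ when $m=0$. ∎

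### S1.3 Reduction to independent orientations

Assume the hypotheses of Theorem 3. Let $Q_k$ be independent Haar orthogonal matrices, independent of the data. The Gram matrices of $[Q_1^\top V_1,\dots,Q_K^\top V_K]$ and $[V_1,\dots,V_K]$ both tend to $I$. Hence there are orthogonal matrices $O$ and $O_k$, depending only on the $Q_j$, such that
$$\|O_k-I\|\to0\ \text{ in probability},\qquad V_k^\top Q_kOO_k=V_k^\top .$$
The matrices $X_kQ_kOO_k$ have the same joint law as the $X_k$.

Up to a common rotation and blockwise rotations tending to the identity, we may therefore assume that *the eigenvector matrices of the $S_k$ are independent, Haar distributed, and independent of the eigenvalues*. The small rotations preserve eigenvalues. They change eigenvectors, bounded functions of $S_k$, and residual singular values by $o_p(1)$, uniformly in $\mathcal W$. All limits computed below thus hold in the original model as well.

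### S1.4 Proof of Theorem 3(b)

Passing to subsequences, we may assume that all spectral limits hold almost surely.

**Lemma S3.** *Almost surely, the following holds. For any sequence of $n\times d$ matrices $W_n$ with orthonormal columns, there are a subsequence and real matrices $C_k\succeq0$ with $\sum_kC_k\preceq I_d$ such that*
$$
W_n^\top\Big\{\sum_{i>r_k}h(\hat\zeta_{ki})\hat v_{ki}\hat v_{ki}^\top\Big\}W_n\ \succeq\ \frac{I_d-C_k}{\int h^{-1}d\mu_k}-o(1)I_d
$$
*for every $k$ and every positive, continuous, nondecreasing function $h$ on an interval $[0,e_k+\delta_0]$, $\delta_0>0$. Here $h^{-1}=1/h$.*

*Proof.* **Construction of $C_k$.** Realize the eigenvectors of $S_k$, in the same order, as those of independent GOE matrices $Y_k$ with limiting spectrum $[-2,2]$.

Consider the Fock space whose orthonormal basis consists of all words in the letters $1,\dots,K$. Let $\ell_k$ prepend the letter $k$, and put $\mathsf s_k=\ell_k+\ell_k^*$. Schultz (2005) proves that almost surely
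$$\|p(Y_1,\dots,Y_K)\|\to\|p(\mathsf s_1,\dots,\mathsf s_K)\|$$
for every noncommutative polynomial $p$.

Choose a subsequence along which $W_n^\top p(Y)W_n$ converges for all $p$. By Schultz's theorem, the limit defines a unital contraction $\Phi$ from $C^*(\mathsf s_1,\dots,\mathsf s_K)$ to the $d\times d$ complex matrices. It is completely positive, because each block matrix $[\Phi(p_i^*p_j)]$ is a limit of Gram matrices. By Arveson's extension theorem (Arveson, 1969), it extends to a completely positive map on all bounded operators on the Fock space.

The projections $\Pi_k=\ell_k\ell_k^*$ onto words beginning with $k$ are mutually orthogonal. Let $C_k$ be the entrywise real part of $\Phi(\Pi_k)$. Then $C_k\succeq0$ and $\sum_kC_k\preceq I_d$.

**An operator inequality.** Let $\varsigma$ be the semicircle law and let $q>0$ be continuous. For a word $\omega$ not beginning with $k$, the closed span of $\omega,k\omega,kk\omega,\dots$ reduces $\mathsf s_k$, and the spectral measure at $\omega$ is $\varsigma$. For $x$ in this subspace, Cauchy–Schwarz gives
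$$|\langle\omega,x\rangle|^2\le\langle x,q(\mathsf s_k)x\rangle\int q^{-1}d\varsigma .$$
These subspaces decompose the Fock space, so $I-\Pi_k\preceq q(\mathsf s_k)\int q^{-1}d\varsigma$. Applying $\Phi$ and taking real parts,
$$
\lim W_n^\top q(Y_k)W_n\succeq\frac{I_d-C_k}{\int q^{-1}d\varsigma}. \tag{5}
$$

**Transfer to $S_k$.** Let $T$ be the nondecreasing map that pushes $\varsigma$ to $\mu_k$, extended by $0$ to the left of $-2$ and by $e_k$ to the right of $2$. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $Y_k$. The two spectra converge and are ordered alike. For each $\delta'>0$ we therefore have, eventually,
$$h(\hat\zeta_{ki})\ge h\{T(\gamma_i-\delta')\}-\delta'\quad(i>r_k),\qquad \gamma_{r_k}>2-\delta' .$$
Given $\delta>0$, take $\delta'<\delta$ sufficiently small. There is then a continuous positive minorant $q$ of $h\{T(\cdot-\delta')\}$ such that $q\le\delta$ on $[2-\delta',\infty)$ and $\int q^{-1}d\varsigma\le\int h^{-1}d\mu_k+\delta$. The matrix in braces in the lemma eventually dominates $q(Y_k)-\delta I$. Apply (5) and let $\delta\downarrow0$. ∎

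*Proof of Theorem 3(b).* Take $0<\eta<\min_k(\zeta_{kr_k}-e_k)$. Suppose that, for infinitely many $n$, some $d$-dimensional subspace with orthonormal basis $W_n$ satisfies $\sigma_{s_k+1}^2\{X_k(I-P_{\mathcal W})\}\le e_k+\eta$ for all $k$. Lemma S1 forces $r_k-s_k\le d$. Let $C_k$ be given by Lemma S3.

Fix $k$ and $s_k<l\le r_k$. Put $z=e_k+\eta$ and $R=(zI-S_k)^{-1}$. By Lemma S1, $\mathcal W$ contains a subspace of dimension $r_k-s_k$ on which $x^\top Rx\le0$. Imposing orthogonality to $\hat v_{k,l+1},\dots,\hat v_{kr_k}$ leaves dimension at least $l-s_k$. Unit vectors in this smaller subspace satisfy
$$
1\ \ge\ x^\top\{I+(\hat\zeta_{kl}-z)R\}x\ \ge\ \sum_{i>r_k}\frac{\hat\zeta_{kl}-\hat\zeta_{ki}}{z-\hat\zeta_{ki}}\,(x^\top\hat v_{ki})^2 ,
$$
because the omitted terms with $i\le l$ are nonnegative.

Apply Lemma S3 with $h(x)=(\zeta_{kl}-x)/(z-x)$. By (2),
$$\int h^{-1}d\mu_k=1-c_{kl}+\frac{\eta}{1+\lambda_{kl}^2}.$$
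The Courant–Fischer theorem now shows that the $(l-s_k)$th largest eigenvalue of $C_k$ is at least $c_{kl}-\eta$.

The same matrix $C_k$ serves for all $l$. Hence an admissible $H_k$ with the same eigenvectors satisfies $H_k\preceq C_k+\eta I$. Summing over $k$ gives $\kappa_d\le1+K\eta$, which is false for small $\eta$. ∎

### S1.5 Proof of Theorem 3(a) and (c)

Fix a small $\epsilon>0$. Call a bounded function *admissible for block $k$* if it is continuous on $[0,e_k-\epsilon)$ and constant on $[e_k-\epsilon,\infty)$. A *chain* is a vector
$$\xi=b_i(S_{k_i})\cdots b_1(S_{k_1})\,\hat v_{k_0l},\qquad i\ge0,\quad l\le r_{k_0},$$
where consecutive block indices differ and each $b_m$ is admissible with $\int b_m\,d\mu_{k_m}=0$.

**Lemma S4.** *The inner product of two chains tends to zero in probability unless they have the same $l$ and the same sequence $k_0,\dots,k_i$. In that case it tends to $\prod_m\int b_mb_m'\,d\mu_{k_m}$. Moreover, if neither $\xi$ nor $\xi'$ ends in block $k$ and $b$ is admissible for block $k$, then*
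$$\xi^\top b(S_k)\xi'=\xi^\top\xi'\int b\,d\mu_k+o_p(1).$$

*Proof.* Let $G_k$ be the spectral projection of $S_k$ on $[e_k-\epsilon,\infty)$. Its rank is of order $n$. Condition on all eigenvalues and on the eigenvectors below these cutoffs. This fixes every admissible function of every $S_k$. The outlier eigenvectors remain independent uniform orthonormal frames in the ranges of the $G_k$. For any product $B$ of admissible functions, it follows that
$$
\hat v_{kl}^\top B\hat v_{k'l'}=\mathbf 1\{(k,l)=(k',l')\}\frac{\operatorname{tr}(G_kB)}{\operatorname{tr}G_k}+o_p(1).
$$

Independent orthogonally invariant families are asymptotically free (Collins and Śniady, 2006). Thus alternating products of centered functions are asymptotically orthogonal in normalized trace unless their index sequences agree, in which case the inner product factorizes.

Split $G_{k_0}$ into its mean and its centered part. The mean gives the stated limit. The centered part extends one alternating product by a first factor from block $k_0$. The other product does not start in block $k_0$, so this part contributes zero.

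For the last assertion, $\{b(S_k)-\int b\,d\mu_k\}\xi'$ is a chain ending in block $k$, so it is asymptotically orthogonal to $\xi$. ∎

*Proof of Theorem 3(a).* **Choice of $\epsilon$.** Put $H_k^\epsilon=\sum_l(1-\bar\psi_{kl})a_{kl}a_{kl}^\top$. By (2), $H_k^\epsilon\to H_k$ as $\epsilon\downarrow0$. Choose $\epsilon$ small enough that, for some $\kappa<1$,
$$
\sum_kH_k^\epsilon\preceq\kappa I,\qquad \|F_jF_k\|\le\frac1{2K}\ \text{ w.h.p. for }j\ne k. \tag{6}
$$
For the second requirement, let $\alpha_k=\mu_k([e_k-\epsilon,e_k])$ and represent the range of $F_k$ as the column space of a Gaussian matrix. The usual bounds on its extreme singular values give
$$\|F_jF_k\|\le\frac{\sqrt{\alpha_j}+\sqrt{\alpha_k}}{1-\sqrt{\alpha_k}}+o_p(1).$$

The definitions in Section 4 imply
$$
\theta_{kl}^2=1-\bar\psi_{kl}\int f_{kl}^2\,d\mu_k,\qquad
\frac{\theta_{kl}^2}{\zeta_{kl}-e_k}=\bar\psi_{kl}\int\frac{f_{kl}(x)^2}{e_k-x}\,d\mu_k(x). \tag{7}
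$$

**Convergence of the recursion.** The columns of $M_k^i$ are deterministic linear combinations of chains of length $i$ that end in block $k$. By Lemma S4, distinct matrices $M_k^i$ are asymptotically orthogonal, and $(M_k^i)^\top M_k^i\to C_k^i$, where
$$
C_k^0=\sum_l\theta_{kl}^2a_{kl}a_{kl}^\top,\qquad C_k^{i+1}=\mathcal T_k\Big(\sum_{j\ne k}C_j^i\Big).
$$
Here $\Psi_k(x)=\sum_lf_{kl}(x)a_{kl}a_{kl}^\top$ and
$$\mathcal T_k(N)=\int\{\Psi_k(x)-P_k\}\,N\,\{\Psi_k(x)-P_k\}\,d\mu_k(x).$$
The linear map $\mathcal T_k$ preserves the semidefinite order. The first identity in (7) gives
$$C_k^0+\mathcal T_k(I-H_k^\epsilon)=H_k^\epsilon .$$
By (6) and induction, $\sum_{i\le t}C_k^i\preceq H_k^\epsilon$ for every $t$. In particular, $C_k^t\to0$ as $t\to\infty$.

**A negative subspace in each block.** Fix $k$ and let $\Xi=\sum_{j\ne k}\sum_{i\le t}M_j^i$. Its limiting Gram matrix $N$ satisfies
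$$N\preceq\kappa I-H_k^\epsilon\preceq\kappa(I-H_k^\epsilon).$$
For $a=\sum_l\beta_la_{kl}$, summing the recursion gives the exact identity
$$
x_a:=(W^t+M_k^{t+1})a=\sum_l\beta_l\{f_{kl}(S_k)\,\Xi a_{kl}+\theta_{kl}\hat v_{kl}\}. \tag{8}
$$
The first terms on the right are supported on eigenvalues below $e_k-\epsilon$, and the second terms on outliers. In particular $F_kx_a=0$.

Let $\tilde R$ be the inverse of $e_kI-S_k$ on the range of $I-F_k$. W.h.p. its norm is bounded by a constant independent of $n$ and $t$. By Lemma S4 and the second identity in (7),
$$
\begin{aligned}
x_a^\top\tilde Rx_a&\to\int\frac{a^\top\Psi_k(x)N\Psi_k(x)a}{e_k-x}\,d\mu_k(x)-\sum_l\frac{\beta_l^2\theta_{kl}^2}{\zeta_{kl}-e_k}\\
&\le-(1-\kappa)\sum_l\frac{\beta_l^2\theta_{kl}^2}{\zeta_{kl}-e_k}.
\end{aligned} \tag{9}
$$
This bound does not depend on $t$, and the limit of $\|x_a\|/\|a\|$ is bounded uniformly in $t$.

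**The final correction.** By (8), $F_kW^tP_k=-F_kM_k^{t+1}$. By (6), the block matrix $(F_jF_k)_{j,k}$, acting on the direct sum of the ranges of the $F_k$, is within $1/2$ of the identity. Step 4 of Algorithm 1 therefore has a solution with
$$\|Z\|_F^2\le2\sum_k\|M_k^{t+1}\|_F^2 .$$
Put $W=W^t-Z$. For $a$ in the range of $P_k$, we have $F_kWa=0$. Moreover, $\|Wa-x_a\|/\|a\|$ is w.h.p. as small as we wish once $t$ is a sufficiently large constant. By (9), there is $\delta>0$ such that, w.h.p.,
$$(Wa)^\top\tilde R\,Wa\le-\delta\|a\|^2\quad\text{for all such }a.$$

Since $F_kWa=0$ and $\hat\zeta_{k,r_k+1}\to e_k$, the form remains negative definite when $\tilde R$ is replaced by $(zI-S_k)^{-1}$, for every $z$ slightly larger than $\hat\zeta_{k,r_k+1}$. Lemma S1 now gives $\sigma^2_{s_k+1}\{X_k(I-P_{\mathcal W})\}\le z$ for the column space $\mathcal W$ of $W$. Let $z\downarrow\hat\zeta_{k,r_k+1}$. If $\dim\mathcal W<d$, enlarge $\mathcal W$ arbitrarily; this cannot increase a residual singular value. ∎

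*Proof of Theorem 3(c).* Parts (a) and (b) leave only the case $\kappa_d=1$. Decrease all $\lambda_{kl}$ by a small $\delta>0$. Every cost decreases strictly, so (a) applies to the modified data. Restoring the original signals changes each residual norm by at most $\delta$. Hence $d_n(\eta)\le d$ w.h.p. for every $\eta>0$. ∎

### S1.6 Proof of Corollary 4

(a) Taking traces shows that $\kappa_d\le1$ requires $\sum_kc_{k1}\le d$.

Conversely, let $d=\lceil\sum_kc_{k1}\rceil$ and $\rho=\sum_kc_{k1}-(d-1)\in(0,1]$. The vector $(1,\dots,1,\rho,0,\dots,0)\in\mathbb R^K$, with $d-1$ leading ones, majorizes the vector of costs. By the Schur–Horn theorem (Horn, 1954), there is a real symmetric matrix with these eigenvalues and with diagonal $(c_{k1})$. It is the Gram matrix of vectors $\sqrt{c_{k1}}\,a_k$, where the $a_k\in\mathbb R^d$ are unit vectors. The matrix $\sum_kc_{k1}a_ka_k^\top$ has the same nonzero eigenvalues, so $\kappa_d\le1$. Apply Theorem 3(c).

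(b) Restrict the blocks to $\mathcal J^\perp$. Their signals are the $I_k$, whose nonzero singular values exceed $y_k^{1/4}$ by interlacing. Blocks with $I_k=0$ impose no constraint w.h.p. By Theorem 3(c), the restricted blocks have deflation rank $h$ w.h.p.

Adding $\mathcal J$ to a feasible subspace for the restricted blocks gives a feasible subspace for the original blocks, so $d_n(\eta)\le h+r_J$. Conversely, if $\mathcal W$ is feasible for the original blocks, then $P_{\mathcal J^\perp}\mathcal W$ is feasible for the restricted ones, because its orthogonal complement in $\mathcal J^\perp$ is $\mathcal W^\perp\cap\mathcal J^\perp$. Hence $d_n(\eta)\ge h$. ∎
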